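\documentclass[aps,prb,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rp}{r_{\mathrm{P}}}
\newcommand{\mr}{\langle r\rangle}

\begin{document}

\title{Gap ratio statistics of independent symmetry sectors:\\ ordering and sharp Poisson asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A spectrum with unresolved symmetries is commonly modelled as a superposition of independent stationary blocks. Giraud, Mac\'e, Vernier and Alet expressed its gap ratio distribution through the joint spacing densities of the blocks, and evaluated it with $3\times3$ surmises. In this work we reduce their expression to integrals against a one-block kernel. The kernel is nonnegative for the exact bulk limit of the $\beta$-ensembles at every $\beta>0$. For blocks of this kind, we prove that the gap ratio is always stochastically larger than for Poisson levels. For $m$ blocks with a common $\beta$, it is smallest exactly when the densities are equal, and the excess of this minimum over Poisson is completely monotone in $m$. The mean ratio then gives a sharp lower bound on the number of sectors. We next consider any fixed number $n\ge2$ of consecutive gaps, divided by their sum. If block $i$ carries a fraction $\mu_i$ of the levels and has Dyson index $\beta_i$ in a fixed finite set, their total variation distance from the Poisson law lies between two constant multiples of $\sum_i\mu_i^{\beta_i+2}$. We obtain the leading term when all $\mu_i$ are small. For $m$ equal GOE, GUE or GSE blocks, the mean ratio approaches $2\ln2-1$ as $m^{-2}$, $m^{-3}$ or $m^{-5}$, with explicit constants. Finally, we show that splitting a small sector can move the gap ratio away from Poisson.
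\end{abstract}

\maketitle

\section{Introduction}

Level statistics are among the few diagnostics of quantum chaos that require nothing but a spectrum. Chaotic systems are expected to follow random matrix theory~\cite{BGS}, and generic integrable ones to have Poisson levels~\cite{BT}. In many-body physics the comparison is usually made through the ratio of consecutive gaps~\cite{OH}, which needs no unfolding. Its distribution is well approximated by the surmises of Atas \emph{et al.}~\cite{Atas}, and is known exactly for the bulk of the GUE~\cite{Atas,Nishigaki}.

These predictions concern one symmetry sector at a time. When sectors are left unresolved, their spectra are superposed. Rosenzweig and Porter~\cite{RP} and Berry and Robnik~\cite{BR} found the spacing distribution of such a compound spectrum. Giraud, Mac\'e, Vernier and Alet~\cite{GMVA} found the joint distribution of two consecutive spacings, and hence the gap ratio distribution. Their formula has since been applied to mixed phase spaces~\cite{Yan} and to Hilbert space fragmentation~\cite{ZYC}. Other approaches use small-matrix surmises~\cite{Fremling} or numerical fits of higher-order ratios~\cite{TS,RB,VTS}.

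The formula of Ref.~\cite{GMVA} involves a mixed derivative of a sum of products, and its dependence on the number and sizes of the blocks is not apparent. Numerical evaluation with surmises suggests that the mean ratio decreases towards the Poisson value as equal blocks are added. The limit itself is derived in Ref.~\cite{GMVA}, without a rate. To our knowledge, neither the ordering nor the rate has been established, and no general inequality is available for unequal blocks. Both questions matter when one wants to infer the sectors from a measured ratio.

In this work we answer them for independent blocks with exact bulk statistics, at every $\beta>0$. We show that, once the Poisson law is subtracted, all contributions in which the nearest relevant level comes from another block cancel. What remains is an integral with a positive kernel. From it we obtain the ordering in the number of blocks and the extremality of equal blocks. We also extend the formula of Ref.~\cite{GMVA} to any number of consecutive spacings, and determine the sharp rate at which their ratios become Poissonian.

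Section~\ref{sec:setting} fixes the notation and states the results, and Sec.~\ref{sec:proofs} proves them. Section~\ref{sec:illus} compares them with tabulated values and draws consequences for symmetry detection. Section~\ref{sec:disc} discusses related work and open questions. The Appendix proves the one-block estimates that we need.

\section{The setting}\label{sec:setting}

\subsection{Random matrix spectra}

A \emph{spectrum} is a stationary, simple, almost surely nonempty point process on $\mathbb R$ with unit mean density. Gaps are observed from a typical level, that is, under the Palm law~\cite{DVJ}. They form a stationary sequence of mean $1$. We write $p_k$ for the joint density of $k$ consecutive gaps, with $\hat p=p_1$ and $p=p_2$. An interval of length $s$ is empty with probability
\begin{equation}\label{g}
g(s)=\int_0^\infty (t-s)_+\,\hat p(t)\,dt .
\end{equation}
The function $g$ is convex and nonincreasing, with $g(0)=1$, $g'(0)=-1$ and $g''=\hat p$.

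We call a spectrum \emph{balanced} if $p(s,t)$ exists, is symmetric, and is a nonincreasing function of $|s-t|$ at fixed $s+t$. This property is also known as Schur concavity. Every symmetric log-concave density has it. The Poisson process is balanced. So is the surmise $p\propto[st(s+t)]^\beta e^{-B(s^2+st+t^2)}$ used in Ref.~\cite{GMVA}, which is the two-gap density of a stationary Markov chain of gaps.

Our main example is $\Sine_\beta$, the bulk limit of the circular and Gaussian $\beta$-ensembles~\cite{KS,VV,Nakano}, scaled to unit density. For $\beta=1,2,4$ it gives the exact large-size statistics of the GOE, GUE and GSE. Put
\begin{equation}\label{cbeta}
c_\beta=\frac{(\pi\beta)^\beta\,\Gamma(1+\beta/2)^3}{\Gamma(1+\beta)\,\Gamma(1+3\beta/2)},
\qquad c_1=\frac{\pi^2}{6},\quad c_2=\frac{\pi^2}{3},\quad c_4=\frac{16\pi^4}{135}.
\end{equation}

\begin{lemma}\label{lem:sine}
For every $\beta>0$, the process $\Sine_\beta$ is balanced and all its densities $p_k$ exist. The function $g$ is log-concave, and $1-s\le g(s)\le e^{-s}$. There are constants $C=C(\beta)$ and $C_k=C_k(\beta)$ such that, almost everywhere,
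\begin{align}
0\le c_\beta s^\beta-\hat p(s)&\le Cs^{\beta+1},\label{small}\\
p_k(s_1,\dots,s_k)&\le C_k\,(s_1+\dots+s_k)^{\beta k(k+1)/2}.\label{pk}
\end{align}
The circular $\beta$-ensemble of any size $N\ge3$, extended periodically, is also balanced.
\end{lemma}

The ingredients of this lemma are known (see Sec.~\ref{sec:prev}). The Appendix gives a proof in the form that we use.

\subsection{Compound spectra}

Take $m$ independent spectra, called blocks, with functions $p_i$ and $g_i$. From now on the index $i$ or $j$ labels a block, and $p_i$ is the two-gap density of block $i$. Dilate block $i$ so that it has density $\mu_i>0$, where $\sum_i\mu_i=1$, and superpose the blocks. A typical level of the result belongs to block $i$ with probability $\mu_i$. Given this, block $i$ has its Palm law, while the other blocks keep their stationary laws and all remain independent~\cite{DVJ,BCG}.

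Let $X$ and $Y$ be the gaps to the left and right of a typical level. The main result of Ref.~\cite{GMVA} is that their density is
\begin{equation}\label{GMVA}
P(x,y)=\partial_x\partial_y\sum_i\mu_i\,h_i(\mu_ix,\mu_iy)\prod_{j\ne i}g_j\big(\mu_j(x+y)\big),
\qquad h_i(s,t)=\int_s^\infty\!\!\int_t^\infty p_i .
\end{equation}
The gap ratio is $R=\min(X,Y)/\max(X,Y)$. We denote its density by $P(r)$ and its mean by $\mr$. For Poisson levels, $\Pr(R\le r)=2r/(1+r)$ and the mean is $\rp=2\ln2-1$. We measure the departure from this law by
\begin{equation}\label{D}
D(r)=\frac{2r}{1+r}-\Pr(R\le r),\qquad \mr-\rp=\int_0^1D(r)\,dr .
\end{equation}
Thus $D\ge0$ means that $R$ is stochastically larger than for Poisson levels. Throughout, $0<r<1$ and
\[
u=\frac r{1+r},\qquad v=\frac1{1+r}.
\]

For $n\ge2$ consecutive gaps $s_1,\dots,s_n$ of the compound spectrum, put $x_0=0$, $x_a=s_1+\dots+s_a$, $L=x_n$ and $\xi_a=x_a/L$. Every scale-invariant statistic of these gaps, including every higher-order ratio, is a function of $\xi=(\xi_1,\dots,\xi_{n-1})$. For Poisson levels, $\xi$ is uniform on the simplex $0<\xi_1<\dots<\xi_{n-1}<1$. Let $Q_n$ be the density of $\xi$ relative to this uniform law, and let $d_n$ be the total variation distance between the two laws.

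\subsection{Summary of results}

The first result replaces Eq.~\eqref{GMVA}, as far as the gap ratio is concerned, by a formula without derivatives.

\begin{theorem}\label{th:formula}
Suppose that each block has a symmetric two-gap density. Then
\begin{equation}\label{main}
D(r)=\sum_{i=1}^m\mu_i\int_0^\infty K_i(r,\ell)\,G_i(\ell)\,d\ell,
\qquad G_i(\ell)=\prod_{j\ne i}g_j\Big(\frac{\mu_j}{\mu_i}\ell\Big),
\end{equation}
where the kernel
\begin{equation}\label{K}
K_i(r,\ell)=2uv\int_0^\infty\big[p_i(u\ell+t,v\ell)-p_i(u\ell,v\ell+t)\big]\,dt
\end{equation}
depends on block $i$ alone. If block $i$ is balanced, then $K_i\ge0$.
\end{theorem}

When all blocks have the same law before dilation, we drop the index $i$ and write $D_\mu$ for $D$. We write $D_m$ and $\mr_m$ when moreover $\mu_i=1/m$ for all $i$.

\begin{theorem}\label{th:order}
Let all blocks be balanced.
\begin{enumerate}
\item[(a)] $D(r)\ge0$, whatever the number, densities and laws of the blocks.
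\end{enumerate}
Suppose in addition that the blocks have the same law before dilation.
\begin{enumerate}
\item[(b)] For equal densities,
\begin{equation}\label{moment}
D_m(r)=\int_0^\infty K(r,\ell)\,g(\ell)^{m-1}\,d\ell .
\end{equation}
This sequence is completely monotone: $\sum_{j=0}^k(-1)^j\binom kjD_{m+j}(r)\ge0$ for all $m\ge1$ and $k\ge0$.
\item[(c)] For $m$ blocks with arbitrary densities, $D_m(r)\le D_\mu(r)\le D_1(r)$.
\item[(d)] For two blocks, $D_{(\alpha,1-\alpha)}(r)$ is convex in $\alpha$ and nonincreasing on $(0,1/2]$.
\end{enumerate}
If the blocks are $\Sine_\beta$ processes, the inequalities in (a) and (b) are strict, $D_\mu=D_m$ only for equal densities, $D_\mu<D_1$ for $m\ge2$, and the decrease in (d) is strict. The same statements hold for $\mr-\rp$.
\end{theorem}

By Lemma~\ref{lem:sine}, part (a) is exact at finite size for direct sums of independent circular ensembles of sizes at least $3$. So is part (b) when the sizes are equal.

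The last theorem concerns the Poisson limit. With $\xi_0=0$ and $\xi_n=1$, define
\begin{equation}\label{Psi}
\Psi_{n,\beta}(\xi)=\frac{\Gamma(n+\beta)}{(n-1)!}\Bigg[\sum_{0\le a<b\le n}(\xi_b-\xi_a)^\beta
-\frac{n+\beta}{\beta+1}\sum_{a=1}^{n-1}\big(\xi_a^{\beta+1}+(1-\xi_a)^{\beta+1}\big)
-1+\frac{(n-1)(n-2)}{(\beta+1)(\beta+2)}\Bigg].
\end{equation}

\begin{theorem}\label{th:rate}
Fix $n\ge2$ and a finite set $\mathcal B\subset(0,\infty)$. Let block $i$ be $\Sine_{\beta_i}$ with $\beta_i\in\mathcal B$, and put
\[
\epsilon=\sum_i\mu_i^{\beta_i+2},\qquad \mu_*=\max_i\mu_i .
\]
There are constants $0<c<C$, depending only on $n$ and $\mathcal B$, with the following properties.
\begin{enumerate}
\item[(a)] For every $m$ and all densities,
\begin{equation}\label{twosided}
c\,\epsilon\le\mr-\rp\le C\epsilon,\qquad c\,\epsilon\le d_n\le C\epsilon .
\end{equation}
\item[(b)] If $\mu_*\le1/(2n+4)$, then for almost every $\xi$,
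\begin{equation}\label{expansion}
\Big|Q_n(\xi)-1-\sum_ic_{\beta_i}\,\mu_i^{\beta_i+2}\,\Psi_{n,\beta_i}(\xi)\Big|\le C\mu_*\epsilon .
\end{equation}
\end{enumerate}
\end{theorem}

For $n=2$ we have $P(r)=2Q_2(u)/(1+r)^2$ and $\int_0^u\Psi_{2,\beta}=-\Gamma(\beta+1)\,uv\,(v^\beta-u^\beta)$. Integrating Eq.~\eqref{expansion} therefore gives, as $\mu_*\to0$,
\begin{equation}\label{mean}
\mr=\rp+\sum_ia_{\beta_i}\mu_i^{\beta_i+2}+O(\mu_*\epsilon),\qquad
a_\beta=2c_\beta\Gamma(\beta+1)\int_0^1\frac{r(1-r^\beta)}{(1+r)^{\beta+2}}\,dr .
\end{equation}
In particular $\mr_m-\rp=a_\beta m^{-\beta-1}\,[1+O(1/m)]$, where
\begin{equation}\label{abeta}
a_1=\frac{\pi^2}3\Big(\frac34-\ln2\Big)\simeq0.18704,\qquad a_2=4a_1\simeq0.74815,\qquad
a_4=\frac{256\pi^4}{45}\Big(\frac{35}{48}-\ln2\Big)\simeq19.960 .
\end{equation}

\section{Analytical results}\label{sec:proofs}

\subsection{Ratio distribution}

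We first prove Theorem~\ref{th:formula}. Condition on the typical level belonging to block $i$, and measure lengths in units of the mean spacing of that block. This change of units does not affect $R$.

Let $S$ and $T$ be the distances from the typical level to its left and right neighbours in block $i$. Let $A$ and $B$ be the corresponding distances to the nearest levels of the other blocks. Then $X=\min(S,A)$ and $Y=\min(T,B)$. The pair $(S,T)$ has density $p_i$ and is independent of $(A,B)$, and
\[
\Pr(A>x,\,B>y)=G_i(x+y).
\]
For $m\ge2$, the pair $(A,B)$ therefore has density $G_i''(x+y)$. For $m=1$ we have $A=B=\infty$, and the first case below does not occur.

Both pairs are exchangeable, so $\Pr(R\le r)=2\Pr(X/u<Y/v)$. Since $u+v=1$,
\begin{equation}\label{race}
2u-\Pr(R\le r)=2\,\E\big[u\,\mathbf 1\{Y/v<X/u\}-v\,\mathbf 1\{X/u<Y/v\}\big].
\end{equation}
The bracket is determined by which of the numbers $S/u$, $T/v$, $A/u$, $B/v$ is smallest, and ties have probability zero. Put $Z=\min(A/u,B/v)$, so that $\Pr(Z>\ell)=G_i(\ell)$. There are three cases.

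\begin{enumerate}
\item \emph{The smallest is $Z$.} Integrating the density of $(A,B)$ gives
\[
\Pr(Z\in dz,\ Z=A/u)=u\,dz\int_{vz}^\infty G_i''(uz+y)\,dy=-u\,G_i'(z)\,dz,
\]
and likewise $\Pr(Z\in dz,\ Z=B/v)=-v\,G_i'(z)\,dz$. Given $(S,T,Z)$, the minimum $Z$ is thus attained on the left with probability $u$ and on the right with probability $v$. The conditional mean of the bracket is $uv-vu=0$.

\item \emph{The smallest is $T/v$.} Writing $T=v\ell$, this event has probability
\[
v\int_0^\infty d\ell\;G_i(\ell)\int_0^\infty p_i(u\ell+t,v\ell)\,dt,
\]
and the bracket equals $u$.

\item \emph{The smallest is $S/u$.} Writing $S=u\ell$, this event has probability
\[
u\int_0^\infty d\ell\;G_i(\ell)\int_0^\infty p_i(u\ell,v\ell+t)\,dt,
\]
and the bracket equals $-v$.
\end{enumerate}

Hence Eq.~\eqref{race} equals $\int K_iG_i\,d\ell$. Averaging over $i$ with weights $\mu_i$ proves Eq.~\eqref{main}. The same computation with $G_i$ replaced by $1$ shows that $\int|K_i|\,d\ell\le2$.

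The two points at which $p_i$ is evaluated in Eq.~\eqref{K} have the same coordinate sum. Their coordinates differ by $|(v-u)\ell-t|$ and $(v-u)\ell+t$, respectively. Since $v>u$, the first difference is the smaller one, and the integrand is nonnegative for a balanced block. \hfill$\square$

\medskip
For a $\Sine_\beta$ block we need two estimates on the kernel. Equation~\eqref{K} can be rewritten as
\[
\frac{K(r,\ell)}{2uv}=\hat p(v\ell)-\hat p(u\ell)-\int_0^{u\ell}p(s,v\ell)\,ds+\int_0^{v\ell}p(u\ell,t)\,dt .
\]
By Eq.~\eqref{pk}, the last two terms are $O(\ell^{3\beta+1})$. With Eq.~\eqref{small} we get, for almost every $\ell\le1$ and uniformly in $r$,
\begin{equation}\label{Ksmall}
K(r,\ell)=2c_\beta\,uv\,(v^\beta-u^\beta)\,\ell^\beta+O(\ell^{\beta+1}).
\end{equation}
In particular, $K(r,\ell)>0$ for almost every sufficiently small $\ell$. Dropping the negative term in Eq.~\eqref{K} gives, for almost every $\ell>0$,
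\begin{equation}\label{Kupper}
K(r,\ell)\le2uv\,\hat p(v\ell)\le2c_\beta\,uv^{\beta+1}\ell^\beta .
\end{equation}

\subsection{Dependence on the number and sizes of the blocks}

The comparison between equal and unequal blocks rests on the following inequality. For $m=3$, when no positive part vanishes, it is Schur's inequality with exponent $-1$.

\begin{lemma}\label{lem:ineq}
For $a\ge0$ and $\nu_1,\dots,\nu_m>0$,
\begin{equation}\label{ineq}
\sum_{i=1}^m\nu_i\prod_{j\ne i}\Big[1+a\Big(1-\frac{\nu_j}{\nu_i}\Big)\Big]_+\ \ge\ \sum_{i=1}^m\nu_i .
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=1$ being an equality. Order the numbers so that $\nu_1\ge\dots\ge\nu_m$. For $i\ge2$ put
\[
z_i=a\Big(1-\frac{\nu_i}{\nu_1}\Big)\ge0,\qquad
T_i=\prod_{j\ge2,\ j\ne i}\Big[1+a\Big(1-\frac{\nu_j}{\nu_i}\Big)\Big]_+ .
\]
The left side of Eq.~\eqref{ineq} equals
\[
\nu_1\prod_{i\ge2}(1+z_i)+\sum_{i\ge2}T_i\,[\nu_i-\nu_1z_i]_+
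\ \ge\ \nu_1\Big[\prod_{i\ge2}(1+z_i)-\sum_{i\ge2}z_iT_i\Big]+\sum_{i\ge2}\nu_iT_i .
\]
In $T_i$, a factor with $j<i$ is at most $1$. A factor with $j>i$ is at most $1+z_j$, because $\nu_i\le\nu_1$. Therefore
\[
\sum_{i\ge2}z_iT_i\le\sum_{i\ge2}z_i\prod_{j>i}(1+z_j)=\prod_{i\ge2}(1+z_i)-1,
\]
and the square bracket multiplying $\nu_1$ is at least $1$. The induction hypothesis gives $\sum_{i\ge2}\nu_iT_i\ge\sum_{i\ge2}\nu_i$.
\end{proof}

We can now prove Theorem~\ref{th:order}. Part (a) follows from $K_i\ge0$. For blocks with a common law, Eq.~\eqref{main} reads
\[
D_\mu(r)=\int_0^\infty K(r,\ell)\,W_\mu(\ell)\,d\ell,\qquad
W_\mu(\ell)=\sum_i\mu_i\prod_{j\ne i}g\Big(\frac{\mu_j}{\mu_i}\ell\Big).
\]
For equal densities $W_\mu=g^{m-1}$, which is Eq.~\eqref{moment}. The alternating sum in (b) equals $\int Kg^{m-1}(1-g)^k\,d\ell\ge0$.

The upper bound in (c) follows from $W_\mu\le1$. For the lower bound we may assume $m\ge2$, and it suffices to show that $W_\mu(\ell)\ge g(\ell)^{m-1}$ whenever $g(\ell)>0$. Put $a=-\ell g'(\ell)/g(\ell)\ge0$. Since $g$ is nonnegative and lies above its tangent at $\ell$,
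\begin{equation}\label{tangent}
g(t\ell)\ge g(\ell)\,[1+a(1-t)]_+\qquad(t>0).
\end{equation}
Apply this to every factor of $W_\mu$. Lemma~\ref{lem:ineq} with $\nu_i=\mu_i$ then gives the claim.

For (d), Eq.~\eqref{g} gives
\[
W_{(\alpha,1-\alpha)}(\ell)=\int_0^\infty\Big[\big(\alpha s-(1-\alpha)\ell\big)_++\big((1-\alpha)s-\alpha\ell\big)_+\Big]\hat p(s)\,ds .
\]
This is convex in $\alpha$ and symmetric about $1/2$, hence nonincreasing on $(0,1/2]$.

It remains to check strictness for $\Sine_\beta$ blocks. For almost every small $\ell$ we have $K>0$ and $G_i>0$, as well as $0<g<1$. This gives the strict forms of (a) and (b), and $D_\mu<D_1$ for $m\ge2$.

By Eq.~\eqref{small}, $g$ is strictly convex near $0$. Suppose that the densities are not all equal, and consider the term of $W_\mu$ belonging to a largest block. For small $\ell$, all the lower bounds~\eqref{tangent} used in this term are positive, and at least one is strict. Hence $W_\mu>g^{m-1}$ near $0$, and $D_\mu>D_m$.

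The convex function in (d) thus has its only minimum at $1/2$, so it is strictly decreasing on $(0,1/2]$. The statements about $\mr$ follow by integration over $r$. \hfill$\square$

\subsection{Joint distribution of $n$ consecutive spacings}

Assume that the density $p_{i,k}$ of $k$ consecutive gaps of block $i$ exists for every $k$. Fix $0=x_0<\dots<x_n=L$. Put $J_i(\emptyset)=g_i(\mu_iL)$. For $I=\{a_1<\dots<a_k\}\subset\{0,\dots,n\}$ put
\begin{equation}\label{J}
J_i(I)=\mu_i^k\int_{\mu_ix_{a_1}}^\infty dy\int_{\mu_i(L-x_{a_k})}^\infty dz\;
p_{i,k+1}\big(y,\ \mu_i(x_{a_2}-x_{a_1}),\dots,\mu_i(x_{a_k}-x_{a_{k-1}}),\ z\big).
\end{equation}

\begin{proposition}\label{prop:n}
The joint density of $n$ consecutive gaps of the compound spectrum is
\begin{equation}\label{Pn}
P_n(s_1,\dots,s_n)=\sum_{\kappa:\{0,\dots,n\}\to\{1,\dots,m\}}\ \prod_{i=1}^mJ_i\big(\kappa^{-1}(i)\big).
\end{equation}
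\end{proposition}

\begin{proof}
The compound spectrum has unit density. By Campbell's formula, $P_n$ is therefore the intensity of $(n+1)$-tuples of consecutive levels at relative positions $x_0,\dots,x_n$. Sort these tuples by the block $\kappa(a)$ to which the level at $x_a$ belongs.

A tuple is consecutive exactly when two conditions hold. Each block that it uses contributes a run of consecutive levels whose two neighbours in that block lie outside $[0,L]$. Each unused block has no level in $[0,L]$.

Runs of $k$ levels of block $i$, marked with their two flanking gaps, have intensity $\mu_i^{k+2}p_{i,k+1}$, evaluated at the $k+1$ gaps multiplied by $\mu_i$. By independence, the joint intensity over the blocks is the product of these. Integrating the flanking gaps over their allowed ranges gives the factors~\eqref{J}. Each unused block contributes its gap probability.
\end{proof}

For $n=2$, the terms of Eq.~\eqref{Pn} are the patterns enumerated in Ref.~\cite{GMVA}, and their sum is Eq.~\eqref{GMVA}.

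\subsection{Poisson limit}

We prove Theorem~\ref{th:rate}, starting with part (b). Write $\epsilon_i=\mu_i^{\beta_i+2}$, and note that $\epsilon\le\sum_i\mu_i^2\le\mu_*$. The symbol $O_L(x)$ denotes a quantity bounded by $C(1+L)^Cx$, where $C$ depends only on $n$ and $\mathcal B$.

\emph{Blocks that are used.} For a single level, $J_i(\{a\})=\mu_i\Pr\big(S>\mu_ix_a,\ T>\mu_i(L-x_a)\big)$. We expand this probability by inclusion and exclusion. The two one-gap terms are given by Eq.~\eqref{small}. The joint term is $O_L(\mu_i^{3\beta_i+2})$ by Eq.~\eqref{pk}. Thus
\begin{equation}\label{J1}
J_i(\{a\})=\mu_i+\delta_{i,a},\qquad
\delta_{i,a}=-c_{\beta_i}\epsilon_i\,\frac{x_a^{\beta_i+1}+(L-x_a)^{\beta_i+1}}{\beta_i+1}+O_L(\mu_i\epsilon_i).
\end{equation}

For two levels $a<b$, extend both integrals in Eq.~\eqref{J} down to $0$. This produces $\mu_i^2\,\hat p_i(\mu_i(x_b-x_a))$. The error is at most $\mu_i^2$ times two integrals of $p_i$ over intervals of length at most $\mu_iL$, and is $O_L(\mu_i^{3\beta_i+3})$ by Eq.~\eqref{pk}. For $k\ge3$ levels, the same extension bounds $J_i$ by $\mu_i^kp_{i,k-1}=O_L(\mu_i^{3\beta_i+3})$. Hence
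\begin{equation}\label{J2}
J_i(\{a,b\})=c_{\beta_i}\epsilon_i\,(x_b-x_a)^{\beta_i}+O_L(\mu_i\epsilon_i),\qquad
J_i(I)=O_L(\mu_i\epsilon_i)\quad\text{for }|I|\ge3 .
\end{equation}

\emph{Blocks that are not used.} Let $E_\kappa$ be the product of $g_j(\mu_jL)$ over the blocks not used by $\kappa$. It depends on the positions only through $L$. At most $n+1$ blocks are used, and $(n+2)\mu_*\le1/2$, so $E_\kappa\le e^{-L/2}$.

Lemma~\ref{lem:sine} gives $0\le e^{-s}-g_j(s)\le s^2/2$. Replacing the factors of $E_\kappa$ by $e^{-\mu_jL}$ one at a time changes it by at most $\frac12\mu_*L^2e^{-L/2}$. Inserting the factors $e^{-\mu_iL}$ of the used blocks changes the result by at most $(n+1)\mu_*Le^{-L/2}$. Therefore
\begin{equation}\label{Ek}
E_\kappa=e^{-L}+O_L(\mu_*e^{-L/2}).
\end{equation}

\emph{Summation.} Group the maps $\kappa$ by the partition of $\{0,\dots,n\}$ that they induce. The number of partitions depends only on $n$. After summation over its block label, a class of size $1$ contributes at most $1$, a class of size $2$ contributes $O_L(\epsilon)$, and a larger class contributes $O_L(\mu_*\epsilon)$. Partitions with a class of size at least $3$, or with at least two classes of size $2$, thus contribute $O_L(\mu_*\epsilon\,e^{-L/2})$. Two kinds of maps remain.

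\begin{enumerate}
\item \emph{$\kappa$ is injective.} Expand $\prod_a(\mu_{\kappa(a)}+\delta_{\kappa(a),a})$. The terms without any $\delta$ add up to a function of $L$ alone, bounded by $e^{-L/2}$. Terms with two or more factors $\delta$ add up to $O_L(\epsilon^2e^{-L/2})$.

Consider the terms with the single factor $\delta_{i,a}$. The sum over the other labels of the product of their densities is the probability that $n$ independent draws from $\mu$ are distinct and avoid $i$. This is $1-O(\mu_*)$. By Eq.~\eqref{Ek}, the terms with exactly one $\delta$ add up to
\[
e^{-L}\sum_{i,a}\delta_{i,a}+O_L(\mu_*\epsilon\,e^{-L/2}).
\]

\item \emph{Exactly two positions $a<b$ share a block.} The other factors $J$ may be replaced by the corresponding densities, at a total cost $O_L(\epsilon^2e^{-L/2})$. The same summation then gives
\[
e^{-L}\sum_i\sum_{a<b}J_i(\{a,b\})+O_L(\mu_*\epsilon\,e^{-L/2}).
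\]
\end{enumerate}

Now insert Eqs.~\eqref{J1} and~\eqref{J2}. The leading parts of $\delta_{i,0}$ and $\delta_{i,n}$ depend only on $L$. We find
\begin{equation}\label{Pnexp}
P_n=F(L)+e^{-L}\sum_ic_{\beta_i}\epsilon_i\Bigg[\sum_{a<b}(x_b-x_a)^{\beta_i}
-\sum_{a=1}^{n-1}\frac{x_a^{\beta_i+1}+(L-x_a)^{\beta_i+1}}{\beta_i+1}\Bigg]+O_L(\mu_*\epsilon\,e^{-L/2}),
\end{equation}
where $F(L)=O_L(e^{-L/2})$ depends on $L$ alone. We never need to evaluate $F$, although it contains all the corrections of order $\sum_i\mu_i^2$.

\emph{Integration over the scale.} Changing variables from the gaps to $(L,\xi)$ gives
\[
Q_n(\xi)=\frac1{(n-1)!}\int_0^\infty P_n\,L^{n-1}\,dL .
\]
With Eq.~\eqref{Pnexp}, this yields
\[
Q_n(\xi)=q_0+\sum_ic_{\beta_i}\epsilon_i\,\Psi_{n,\beta_i}(\xi)+O(\mu_*\epsilon),
\]
where $q_0$ does not depend on $\xi$.

Under the uniform law, the $\xi_a$ are the order statistics of $n-1$ independent uniform points. The two sums in Eq.~\eqref{Psi}, with their coefficients, therefore have total mean
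\[
1+\frac{2(n-1)}{\beta+1}+\frac{(n-1)(n-2)}{(\beta+1)(\beta+2)}-\frac{2(n-1)(n+\beta)}{(\beta+1)(\beta+2)}
=1-\frac{(n-1)(n-2)}{(\beta+1)(\beta+2)} .
\]
So $\Psi_{n,\beta}$ has mean zero. Since $Q_n$ has mean one, $q_0=1+O(\mu_*\epsilon)$. This proves (b).

\emph{Upper bounds in (a).} If $\mu_*\le1/(2n+4)$, part (b) gives $d_n\le C\epsilon$. Otherwise $\epsilon$ is bounded below by a positive constant, and $d_n\le1$ suffices. The ratio of the first two gaps is a function of $\xi$, so $|D(r)|\le d_n$ for every $r$. Hence $\mr-\rp\le d_n$.

\emph{Lower bounds in (a).} By Eq.~\eqref{Ksmall}, there are $c'>0$ and $\ell_0\in(0,1/2]$, depending only on $\mathcal B$, such that $K_i(r,\ell)\ge c'\ell^{\beta_i}$ for $r\in[1/4,1/2]$ and almost every $\ell\le\ell_0$. From $g_j(s)\ge(1-s)_+$ we get $G_i(\ell)\ge1-\ell/\mu_i$, which is at least $1/2$ for $\ell\le\ell_0\mu_i$. All the integrands in Eq.~\eqref{main} are nonnegative, so for these $r$,
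\[
D(r)\ge\frac{c'}2\sum_i\mu_i\int_0^{\ell_0\mu_i}\ell^{\beta_i}\,d\ell\ge c''\epsilon .
\]
Since $D\ge0$ everywhere, $d_n\ge\mr-\rp\ge c''\epsilon/4$. \hfill$\square$

\section{Illustrations}\label{sec:illus}

\subsection{Comparison with tabulated values}

Keeping only the leading term of Eq.~\eqref{Ksmall}, and replacing $g$ by $(1-\ell)_+$ in Eq.~\eqref{moment}, leads to the expression $a_\beta\Gamma(m)/\Gamma(m+\beta+1)$. By Eq.~\eqref{mean}, it equals $\mr_m-\rp$ up to a relative error $O(1/m)$. Table~\ref{tab} compares it with the surmise values of Ref.~\cite{GMVA}. This comparison is a consistency check and plays no part in the proofs.

\begin{table}[ht]
\centering
\begin{tabular}{|c|cc|cc|cc|}
\hline
 &\multicolumn{2}{c|}{GOE}&\multicolumn{2}{c|}{GUE}&\multicolumn{2}{c|}{GSE}\\
$m$&asymptotic&Ref.~\cite{GMVA}&asymptotic&Ref.~\cite{GMVA}&asymptotic&Ref.~\cite{GMVA}\\
\hline
6&4.45&4.53&2.23&2.18&0.660&0.546\\
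9&2.08&2.07&0.756&0.739&0.129&0.113\\
12&1.20&1.19&0.343&0.336&0.038&0.035\\
\hline
\end{tabular}
\caption{Values of $10^3(\mr_m-\rp)$ from $a_\beta\Gamma(m)/\Gamma(m+\beta+1)$ and from the surmises.}\label{tab}
\end{table}

For GOE blocks, Theorem~\ref{th:rate} gives the whole density as
\[
P_m(r)=\frac2{(1+r)^2}-\frac{\pi^2}{3m^2}\,\frac{1-4r+r^2}{(1+r)^4}+O(m^{-3}).
\]
For GUE blocks the correction has the same shape, with prefactor $4\pi^2/(3m^3)$ and error $O(m^{-4})$. In both cases the leading correction changes sign at $r=2-\sqrt3\simeq0.268$. This is close to the threshold $1/4$ proposed in Ref.~\cite{GMVA} for experimental data.

\subsection{Counting sectors}

Suppose that all sectors are independent $\Sine_\beta$ blocks with the same known $\beta$. By Theorem~\ref{th:order},
\[
\mr<\mr_m\quad\Longrightarrow\quad\text{there are more than $m$ sectors, whatever their sizes.}
\]
Nothing more about their number follows from $\mr$. Indeed, for fixed $m\ge2$, Eq.~\eqref{main} shows that $\mr$ is continuous in $\mu$ and tends to $\mr_1$ as $\mu_1\to1$. Its range is therefore exactly $[\mr_m,\mr_1)$.

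For two sectors, $\mr$ determines the smaller density uniquely. This justifies the inversion used for the anyonic chain in Ref.~\cite{GMVA}. A value $\mr<\rp$ rules out every superposition of independent balanced blocks.

For $\Sine_{\beta_i}$ blocks with $\beta_i\in\mathcal B$, we have $\mu_*^{\max\mathcal B+2}\le\epsilon\le\mu_*$. Along a sequence of such spectra, $\mr\to\rp$ if and only if $\mu_*\to0$. Within the model of independent blocks, this is the link between Poisson ratios and strong fragmentation discussed in Ref.~\cite{ZYC}.

There is also a fully explicit bound. For $m\ge2$, Eq.~\eqref{Kupper} and $G_i(\ell)\le e^{-\ell(1-\mu_i)/\mu_i}$ give
\begin{equation}\label{explicit}
\mu_i\int_0^\infty K_iG_i\,d\ell\le\frac{2c_{\beta_i}\Gamma(\beta_i+1)\,r}{(1+r)^{\beta_i+2}}\;\frac{\mu_i^{\beta_i+2}}{(1-\mu_i)^{\beta_i+1}} .
\end{equation}
For GOE blocks, summing over $i$ and integrating over $r$ gives $\mr-\rp\le(\pi^2/24)\,\mu_*^2/(1-\mu_*)^2$. A measured excess over $\rp$ thus gives a lower bound on the largest sector.

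\subsection{Splitting a sector}

Theorem~\ref{th:order} might suggest that any further splitting of the spectrum lowers the gap ratio. This is false.

\begin{proposition}\label{prop:split}
Let all blocks be $\Sine_\beta$ with the same $\beta>0$, and fix $r\in(0,1)$. For all sufficiently small $\delta>0$,
\[
D_{(1-2\delta,\delta,\delta)}(r)>D_{(1-2\delta,2\delta)}(r).
\]
For all sufficiently small $\delta$, the same inequality holds for the mean ratios.
\end{proposition}

\begin{proof}
Put $\eta=\delta/(1-2\delta)$. In Eq.~\eqref{main}, the splitting increases the contribution of the large block by
\[
(1-2\delta)\int_0^\infty K(r,\ell)\,\big[g(\eta\ell)^2-g(2\eta\ell)\big]\,d\ell .
\]
The bracket is nonnegative because $g$ is log-concave and $g(0)=1$. By Eq.~\eqref{small}, $g(s)=1-s+O(s^{\beta+2})$, so the bracket divided by $\eta^2$ tends to $\ell^2$. Fatou's lemma shows that the increase is at least a positive multiple of $\delta^2$.

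Before the splitting, the small block contributes $O(\delta^{\beta+2})$ by Eq.~\eqref{explicit}. After it, the two small blocks contribute a nonnegative amount. The net change is therefore positive for small $\delta$. For the mean, apply the same argument to the integral over $r$ and $\ell$.
\end{proof}

In particular, $D_\mu$ is not monotone under majorization of $\mu$ when $m\ge3$, even though equal densities give its global minimum.

\section{Summary, earlier work and perspectives}\label{sec:disc}

For independent stationary blocks with symmetric two-gap densities, we have written the departure of the gap ratio from Poisson as an integral against one-block kernels. For $\Sine_\beta$ blocks the kernels are nonnegative. This orders the gap ratio distributions and, for a common $\beta$, identifies equal sectors as the extremal case. For such blocks, any fixed number of normalized consecutive gaps lies at distance of order $\sum_i\mu_i^{\beta_i+2}$ from the Poisson law.

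\subsection{Relation to previous results}\label{sec:prev}

Our starting point is Eq.~\eqref{GMVA}, due to Giraud \emph{et al.}~\cite{GMVA} and restated for stationary spectra in Theorem~8 of Ref.~\cite{ZYC}. Proposition~\ref{prop:n} is its natural extension, and amounts to the standard factorization of J\'anossy densities for independent processes~\cite{DVJ}. The cancellation in Theorem~\ref{th:formula} comes from the classical fact that a fixed point is uniformly placed within the gap of a stationary process that covers it. The new results are the positive representation and Theorems~\ref{th:order} and~\ref{th:rate}, together with Proposition~\ref{prop:split}.

Convergence of large superpositions to a Poisson process is the Palm--Khintchine theorem~\cite{DVJ}, for which general error bounds are available~\cite{CX}. The unfolded spacing density of our compound spectra equals $1-\sum_i\mu_i^2$ at the origin~\cite{RP}, so its correction is of order $1/m$ for equal blocks. Theorem~\ref{th:rate} shows that scale-invariant statistics converge faster, by a factor $m^{-\beta}$. It supplies a rate for the convergence of higher-order ratios seen numerically in Ref.~\cite{RB}. It also quantifies the difficulty of separating neighbouring values of $m$, noted in Refs.~\cite{GMVA,VTS}.

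We claim no novelty for the methods behind Lemma~\ref{lem:sine}. Log-concavity of ordered $\beta$-ensembles and of their gaps is developed in Refs.~\cite{BKM,Johnston} and the works cited there. The Palm law of $\Sine_\beta$ is studied in Ref.~\cite{VVpalm}. Its correlation functions and their short-distance behaviour are obtained in Refs.~\cite{AN,Fang}.

\subsection{Perspectives}

The constants in Theorem~\ref{th:rate} depend on $n$. The theorem therefore says nothing about ratios whose order grows with $m$, which are the ones used in Refs.~\cite{TS,VTS}. It would be useful to describe the crossover between the two regimes.

We also do not know whether the ordering of Theorem~\ref{th:order} extends to higher-order ratios, or which densities minimize $\mr$ when the blocks have different Dyson indices. Finally, independence of the blocks is assumed throughout. Degenerate or weakly coupled sectors would need a different argument.

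\appendix
\section{Gap densities of the circular ensembles and their bulk limit}

We prove Lemma~\ref{lem:sine}. We use two standard facts. Marginals of log-concave functions are log-concave~\cite{Prekopa}. Log-concavity of probability measures is preserved under weak limits, and an absolutely continuous log-concave measure has a log-concave density~\cite{Borell}.

\emph{Finite size.} Write the $N$ eigenvalues of the circular $\beta$-ensemble as $e^{2\pi\mathrm ix/N}$, and extend the points $x$ periodically. Put $\sigma_N(s)=(N/\pi)\sin(\pi s/N)$. Seen from a typical level $x_0=0$, the points $0<x_1<\dots<x_{N-1}<N$ have density proportional to
\begin{equation}\label{cbe}
\prod_{0\le a<b\le N-1}\sigma_N(x_b-x_a)^\beta .
\end{equation}
Each factor is log-concave on this convex domain. The density $p_k^N$ of $k\le N-1$ consecutive gaps is therefore log-concave. Reflection invariance shows that $p_2^N$ is symmetric, so the ensemble is balanced for $N\ge3$.

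\emph{Upper bounds.} Put $\gamma_j=\Gamma(1+j\beta/2)$. The normalization of the ensemble, with respect to uniform probability measures on the circle, is $Z_N=\gamma_N/\gamma_1^N$~\cite{Forrester}. Let $\Lambda(x)$ be the modulus of the characteristic polynomial of the ensemble of size $N-k$, evaluated at $e^{2\pi\mathrm ix/N}$. The $k$-point correlation function is
\begin{equation}\label{rho}
\rho_k^N(x_1,\dots,x_k)=C_{N,k}\prod_{a<b}|\sigma_N(x_b-x_a)|^\beta\;\frac{\E\prod_a\Lambda(x_a)^\beta}{\E\,\Lambda(0)^{k\beta}},
\end{equation}
where
\[
C_{N,k}=\frac{N!}{(N-k)!\,N^k}\,\frac{Z_{N-k}}{Z_N}\Big(\frac{2\pi}N\Big)^{\beta k(k-1)/2}\E\,\Lambda(0)^{k\beta}.
\]
The Morris integral~\cite{Forrester} gives
\[
\E\,\Lambda(0)^{k\beta}=\prod_{j=0}^{N-k-1}\frac{\gamma_j\gamma_{j+2k}}{\gamma_{j+k}^2}
=\prod_{j=0}^{k-1}\frac{\gamma_j}{\gamma_{j+k}}\,\frac{\gamma_{N+j}}{\gamma_{N-k+j}} .
\]
For fixed $j$ and $k$ we have $\gamma_{N+j}/\gamma_{N-k+j}\sim(N\beta/2)^{k\beta/2}$. Hence
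\[
\lim_{N\to\infty}C_{N,k}=(\pi\beta)^{\beta k(k-1)/2}\,\gamma_1^k\prod_{j=0}^{k-1}\frac{\gamma_j}{\gamma_{j+k}},
\]
which equals $c_\beta$ for $k=2$.

By H\"older's inequality and rotation invariance, the last fraction in Eq.~\eqref{rho} is at most $1$. Moreover $|\sigma_N(s)|\le|s|$ and $p_k^N\le\rho_{k+1}^N$. So Eq.~\eqref{pk} holds for $p_k^N$, uniformly for large $N$, and $\hat p^N(s)\le C_{N,2}\,s^\beta$.

\emph{Lower bound.} Put $q_N=\hat p^N/\sigma_N^\beta$. It is a marginal of Eq.~\eqref{cbe} with one factor removed, and so it is log-concave. The density $\hat p^N(s)$ is given by Eq.~\eqref{rho} for the two points $0$ and $s$, with the numerator restricted to configurations having no point in $(0,s)$. Thus $q_N\le C_{N,2}$, and $q_N(0+)=C_{N,2}$ by dominated convergence.

Choose $\eta\in(0,1)$ such that a gap is smaller than $\eta$ with probability at most $1/4$, for all large $N$. A gap has mean $1$, so it exceeds $2$ with probability at most $1/2$. There is therefore a point $s_N\in[\eta,2]$ with $\hat p^N(s_N)\ge1/8$, and hence $q_N(s_N)\ge2^{-\beta-3}$. Concavity of $\ln q_N$ on $(0,s_N]$ gives
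\[
\hat p^N(s)\ge C_{N,2}\,\sigma_N(s)^\beta e^{-Cs}\qquad(0<s\le\eta),
\]
with $C$ independent of $N$.

\emph{Passage to the limit.} The rescaled ensembles converge in law to the simple process $\Sine_\beta$~\cite{KS,Nakano}. Let $\chi$ and $\phi$ be continuous with compact support, and consider the following sum over the ordered levels $\lambda_q$:
\[
\sum_q\chi(\lambda_q)\,\phi(\lambda_{q+1}-\lambda_q,\dots,\lambda_{q+k}-\lambda_{q+k-1}).
\]
It is continuous at simple configurations. It is bounded by a multiple of the number of levels in the support of $\chi$, whose second moment is bounded uniformly in $N$ by the estimate on $\rho_2^N$. Its expectation therefore converges. By Campbell's formula, the Palm laws of $k$ consecutive gaps converge weakly.

The upper bounds pass to the limit. They prove Eq.~\eqref{pk}, absolute continuity, and $\hat p(s)\le c_\beta s^\beta$. The lower bound gives $\hat p(s)\ge c_\beta s^\beta e^{-Cs}$ for $s\le\eta$. Together these prove Eq.~\eqref{small}, which is immediate for $s>\eta$.

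The limiting densities are log-concave and $p$ is symmetric, so $\Sine_\beta$ is balanced. By Eq.~\eqref{g}, $g$ is a marginal of a log-concave function and is itself log-concave. Finally, since $g(0)=1$ and $g'(0)=-1$, convexity gives $g(s)\ge1-s$ and log-concavity gives $g(s)\le e^{-s}$. \hfill$\square$

\end{document}
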